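# SYMMETRIC OVERDOMINANCE IS THE EXTREME CASE AMONG STATIONARY K-ALLELE MODELS WITH BOUNDED HETEROSIS

Claude

*Autonomous unpublished manuscript*

Inference on heterozygote advantage from allele frequencies usually assumes symmetric overdominance. We show that this assumption can be dropped for one-sided inference. Consider a stationary Wright–Fisher diffusion with parent independent mutation and arbitrary diploid fitnesses. Its *heterosis* is the largest excess of a heterozygote's fitness over the mean of the two corresponding homozygotes. Among models with given upper bounds on heterosis and mutation, symmetric overdominance produces the stochastically most even frequencies in the majorization order. The lower confidence limit for the symmetric model is therefore valid for heterosis under every fitness matrix, at every sample size. In the infinite-alleles model, the Ewens–Watterson test is a valid test of no heterosis among the sampled alleles, whatever the mutation rate and the remaining fitnesses, and a pilot sample removes the mutation rate from the confidence limit. For unlinked loci with arbitrary epistasis and bounded mutation rates we obtain false discovery rate control. When mutation rates and population frequencies are known, we also obtain a lower confidence limit for inbreeding depression.

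**1. Introduction.** A population with allele frequencies $x_1,x_2,\ldots$ at a locus has *homozygosity* $H(\mathbf x)=\sum_i x_i^2$. Selection in favor of heterozygotes tends to equalize the frequencies, so low homozygosity is read as evidence for such selection. The calculations behind this reading almost always use *symmetric overdominance*, in which all heterozygotes share one fitness and all homozygotes share another. Real alleles are not interchangeable. This article asks what even frequencies establish when nothing is assumed about the fitnesses.

Give the genotype $A_aA_b$ fitness $w_{ab}=1-\sigma_{ab}/2N$, and let $\boldsymbol\Sigma=(\sigma_{ab})$. With $k\ge2$ alleles and parent independent mutation at scaled rates $\theta_1,\ldots,\theta_k>0$, the stationary density of the Wright–Fisher diffusion is [Wright (1949)]

$$
(1)\qquad f_{\rm Sel}(\mathbf x|\boldsymbol\theta,\boldsymbol\Sigma)\propto e^{-\mathbf x'\boldsymbol\Sigma\mathbf x}f_{\rm Neut}(\mathbf x|\boldsymbol\theta),\qquad f_{\rm Neut}(\mathbf x|\boldsymbol\theta)=\frac{\Gamma(\theta)}{\prod_a\Gamma(\theta_a)}\prod_a x_a^{\theta_a-1},
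$$

where $\theta=\sum_a\theta_a$. More generally, let the types range over a Polish space carrying a mutation measure $\vartheta$ of total mass $\theta$, and let $\sigma_{ab}$ be bounded, symmetric and measurable. The stationary population is then a discrete random measure $\mu$. Its law has density proportional to

$$
(2)\qquad \exp\Big(-\iint\sigma_{ab}\,\mu(da)\mu(db)\Big)
$$

with respect to the Dirichlet process with parameter $\vartheta$ [Ethier and Kurtz (1994)]. The *infinite-alleles model* is the case in which $\vartheta$ has no atoms. In every case $\mathbf X$ denotes the vector of allele frequencies.

Define the heterosis of a pair of alleles, and of the locus, by

$$
(3)\qquad \eta_{ab}=\frac{\sigma_{aa}+\sigma_{bb}}2-\sigma_{ab}=2N\Big(w_{ab}-\frac{w_{aa}+w_{bb}}2\Big),\qquad \eta=\sup_{a\ne b}\eta_{ab}.
$$

The symmetric model $\sigma_{ab}=\sigma1\{a=b\}$ has $\eta=\sigma$. We denote its frequency law by $O_k(\beta,\sigma)$ when there are $k$ alleles and all $\theta_a=\beta$. For infinitely many alleles we write $O_\infty(\theta,\sigma)$, which is the Poisson–Dirichlet law $PD(\theta)$ reweighted by $e^{-\sigma H}$.

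Since Kimura and Crow (1964), the symmetric model has been the benchmark for how much variation heterosis can maintain. Watterson (1977, 1978) derived the homozygosity test from expansions for weak selection. Later work gave likelihood methods [Donnelly, Nordborg and Joyce (2001)], approximate sampling formulas [Grote and Speed (2002)], an asymptotic detection threshold [Joyce, Krone and Kurtz (2003)] and sampling formulas for specified fitness landscapes [Khromov, Malliaris and Morozov (2018)].

Buzbas and Joyce (2009) showed that the likelihood (1) can be unbounded and that its maximizer is unstable. They obtained an exact confidence interval from the stochastic monotonicity of $H$ in $\sigma$. Their interval requires symmetric fitnesses, known mutation rates and the frequencies of the whole population. They named simultaneous inference at several loci as the eventual aim.

We show that their monotonicity is one instance of a comparison that holds across all fitness matrices. Section 2 states the comparison. Section 3 uses it to treat arbitrary fitnesses, finite samples, unknown mutation rates and epistasis, and adds a separate inequality for inbreeding depression. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the appendices.

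The comparison is proved by symmetrizing a likelihood ratio and applying a correlation inequality. The closest precedents are the unbiasedness theorem of Cohen and Sackrowitz (1987) for log-concave exponential families, and the inequality of Kerner and Némethi (2014) for uniform random compositions, which they also combine with symmetrization. The weights met in genetics, $x^{\beta-1}$ with $\beta<1$ and $1/n$, are log-convex, so we prove the correlation inequalities that we need.

**2. Extremality of symmetric overdominance.** Let $S_j(\mathbf x)$ be the sum of the $j$ largest entries of a nonnegative vector, padded with zeros if necessary. For vectors with equal totals, write $\mathbf x\prec\mathbf y$ if $S_j(\mathbf x)\le S_j(\mathbf y)$ for all $j$. This is the majorization order, and it says that $\mathbf x$ is the more even vector.

A function is *Schur-convex* if it is nondecreasing in this order, and *Schur-concave* if it is nonincreasing. Homozygosity and the largest frequency are Schur-convex. Entropy and the number of alleles present are Schur-concave. For random vectors, or their laws, write $\mathbf Y\preceq\mathbf X$ if $Ef(\mathbf Y)\le Ef(\mathbf X)$ for all bounded measurable Schur-convex $f$.

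THEOREM 1. *Let $\mathbf X$ be the stationary allele frequencies under parent independent mutation and an arbitrary selection scheme with heterosis $\eta$.*

a. *In the $k$-allele model (1), suppose that $\theta_a\le\beta$ for all $a$ and that $\eta\le\sigma$, where $\sigma$ is any real number. If $\mathbf Y\sim O_k(\beta,\sigma)$, then $\mathbf Y\preceq\mathbf X$.*

b. *In the general model (2), suppose that $\theta\le\theta_0$ and $\max(\eta,0)\le\sigma$. If $\mathbf Y\sim O_\infty(\theta_0,\sigma)$, then $\mathbf Y\preceq\mathbf X$.*

c. *In both cases, and for every $n$, the same order holds between the allele counts in samples of $n$ genes from $\mathbf Y$ and from $\mathbf X$.*

*(See Appendix A for the proof.)*

Each comparison law satisfies the hypotheses of its own part, so the bounds are attained. One model thus maximizes the heterozygosity, the entropy and the number of alleles in a sample simultaneously, in distribution and not only in mean. Fitness differences between homozygotes may be arbitrarily large. Part (b) requires no knowledge of the number of possible alleles or of their relative mutation rates.

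**3. Methods to bound heterosis.**

3.1. *Limits using monotonicity.* Let $T$ be a Schur-convex statistic of the population frequencies or of the sample counts. Let $F_T(\cdot|\sigma)$ be its distribution function under $O_k(\beta,\sigma)$. For $0<\alpha<1$ put

$$
(4)\qquad p(\sigma)=F_T(T|\sigma),\qquad \hat\sigma_L=\inf\{\sigma:p(\sigma)>\alpha\}.
$$

By Theorem 1, $p(\sigma)$ is nondecreasing in $\sigma$. When $T=H(\mathbf X)$, the limit $\hat\sigma_L$ is the lower endpoint of the interval of Buzbas and Joyce (2009).

COROLLARY 1. *Consider the $k$-allele model with $\theta_a\le\beta$ for all $a$.*

a. *For every $\boldsymbol\Sigma$, every $\sigma\ge\eta$ and $0\le t\le1$,*

$$P\{p(\sigma)\le t\}\le t,\qquad\text{and}\qquad P\{\hat\sigma_L\le\eta\}\ge1-\alpha.$$

*The same holds in model (2) with $\theta\le\theta_0$, if (4) is computed from $O_\infty(\theta_0,\sigma)$ over $\sigma\ge0$ and $\eta$ is replaced by $\max(\eta,0)$.*

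b. *Take $T=H(\mathbf X)$. Let $\tilde\sigma$ be any lower limit with coverage at least $1-\alpha$ in the symmetric family $O_k(\beta,\cdot)$. Under $O_k(\beta,\sigma)$, we have $P\{\hat\sigma_L\ge\sigma'\}\ge P\{\tilde\sigma>\sigma'\}$ for every $\sigma'<\sigma$.*

c. *Fix $\boldsymbol\theta$. If a statistic $U$ satisfies $P\{U\ge\eta\}\ge1-\alpha$ for every $\boldsymbol\Sigma$, then $P\{U=\infty\}\ge1-\alpha$ for every $\boldsymbol\Sigma$.*

*(See Appendix B for the proof.)*

By part (b), validity for all fitness matrices costs nothing when the symmetric model is true. By part (c), the upper endpoint has no such extension.

3.2. *Unknown mutation rate.* In the infinite-alleles model the mutation rate can be eliminated, and conclusions can be attached to the alleles actually observed. For a finite set $A$ of alleles, let $\eta(A)$ be the largest $\eta_{ab}$ over distinct $a,b\in A$. Let $\mathcal E(k,r,m)$ be the law on integer vectors $(n_1,\ldots,n_k)$ given by

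$$
(5)\qquad P(\mathbf n)\propto\frac1{n_1\cdots n_k},\qquad n_i\ge m,\qquad \sum_i n_i=r.
$$

For $m=1$ this is the sampling formula of Ewens (1972), conditioned on $k$ alleles. Below we assume $K\ge2$. If $K\le1$, no rejection or bound is reported.

THEOREM 2. *Sample $n$ genes from the stationary infinite-alleles model (2), with arbitrary $\vartheta$ and $\boldsymbol\Sigma$. Fix an integer $m\ge1$.*

a. *Let $A$ be the set of alleles seen at least $m$ times. Let $K=|A|$, and let $\mathbf n$ be their counts, with total $r$. Conditionally on $A$ and $r$,*

$$\mathcal E(K,r,m)\preceq\mathbf n\qquad\text{whenever }\eta(A)\le0.$$

*Under symmetric overdominance with $\sigma\ge0$ the reverse order holds.*

b. *Let $A$ instead be the set of alleles seen exactly $m$ times, and let $K=|A|$. Let $W$ be their total population frequency and $\mathbf D$ their relative population frequencies. Conditionally on $A$ and $W$,*

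$$O_K\big(m,W^2\eta(A)\big)\preceq\mathbf D.$$

*Under symmetric overdominance the two laws coincide, for every $\theta$.*

*(See Appendix C for the proof.)*

In part (a), let $p$ be the lower tail probability of the observed $\sum_i n_i^2$ under (5). For $m=1$ this is the one-sided Ewens–Watterson $p$-value. The theorem gives

$$
(6)\qquad P\{p\le\alpha\text{ and }\eta(A)\le0\}\le\alpha
$$

for every sample size, mutation measure and selection scheme. A rejection is therefore evidence that some pair of the observed alleles shows heterosis. Directional selection of any strength cannot inflate the error rate, and neither can the fitnesses of alleles outside $A$. Taking $m>1$ confines the conclusion to common alleles. The reverse order shows that the test, randomized to exact conditional level $\alpha$, is unbiased against symmetric overdominance of every intensity.

In part (b) the sample is a pilot, and the known integer $m$ takes the place of the unknown mutation parameter. Compute (4) with $k=K$ and $\beta=m$, either from $\mathbf D$ or from the counts on $A$ in a second sample, given their total. Then

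$$
(7)\qquad P\{\hat\sigma_L\le W^2\eta(A)\mid A\}\ge1-\alpha.
$$

If $W$ is known, $\hat\sigma_L/W^2$ is a lower limit for $\eta(A)$. Otherwise a positive $\hat\sigma_L$ is itself a lower limit, since $W\le1$.

3.3. *Several loci.* Consider $L$ unlinked loci, each with finitely many alleles and parent independent mutation. Assign an arbitrary selection parameter $\sigma(g)$ to each multilocus genotype $g=(a_1b_1,\ldots,a_Lb_L)$. The stationary density is proportional to [see Fearnhead (2006)]

$$
(8)\qquad e^{V(\mathbf x)}\prod_{l=1}^Lf_{\rm Neut}(\mathbf x^l|\boldsymbol\theta^l),\qquad V(\mathbf x)=-\sum_g\sigma(g)\prod_lx^l_{a_l}x^l_{b_l},
$$

where the sum runs over ordered pairs at each locus. Samples at different loci are independent given the frequencies. Let $\eta_l$ be the largest heterosis at locus $l$, over all pairs of alleles and all genotypes at the other loci.

COROLLARY 2. *Under (8), suppose that $\theta^l_a\le\beta_l$ for all $a$ and $l$. Fix thresholds $\sigma_l$, and compute $p_l=p(\sigma_l)$ from the data at locus $l$ alone. If $\eta_l\le\sigma_l$, then*

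$$P\{p_l\le t\mid\text{the data at all other loci}\}\le t.$$

*Consequently the procedure of Benjamini and Hochberg (1995) at level $\alpha$, applied to the hypotheses $\eta_l\le\sigma_l$, has false discovery rate at most $\alpha$ under every form of epistasis.*

*(See Appendix B for the proof.)*

The results so far concern the largest heterosis. A different argument bounds its frequency-weighted total. Define $V_F$ from $V$ by replacing $x^l_ax^l_b$ at every locus with

$$(1-F)x^l_ax^l_b+Fx^l_a1\{a=b\}.$$

Then $\Delta_F=V-V_F$ is the *inbreeding depression*: $2N$ times the mean fitness that the population would lose if each locus were made autozygous independently with probability $F$. For one locus, $\Delta_F(\mathbf x)=F\sum_{a,b}x_ax_b\eta_{ab}$.

THEOREM 3. *Under (8), let $\theta^l=\sum_a\theta^l_a$. Fix $F>0$ such that $\rho_l=1-F(1+\theta^l)$ is positive for every $l$, and put*

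$$\psi(\mathbf x)=\prod_l\frac{f_{\rm Neut}(\mathbf x^l|\boldsymbol\theta^l/\rho_l)}{f_{\rm Neut}(\mathbf x^l|\boldsymbol\theta^l)}.$$

*Then, for every selection scheme,*

$$
(9)\qquad E_{\rm Sel}\big[\psi(\mathbf X)e^{-\Delta_F(\mathbf X)}\big]\le1.
$$

*Hence $\Delta_F(\mathbf X)\ge\log\psi(\mathbf X)-\log(1/\alpha)$ with probability at least $1-\alpha$. Already for one locus, (9) fails for some selection scheme if $\Delta_F$ is replaced by $\Delta_{F'}$ with $F'<F$.*

*(See Appendix D for the proof.)*

This limit is explicit in the population frequencies and the mutation parameters, which may be unequal. It needs no normalizing constant under selection.

**4. Examples.**

4.1. *Selection schemes.* Under genic selection, $\sigma_{ab}=z_a+z_b$ and $\eta=0$. Theorem 1(b) shows that the frequencies are less even than $PD(\theta)$ for every bounded distribution of fitness effects. In particular, $EH\ge1/(1+\theta)$.

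Under asymmetric overdominance, $\sigma_{aa}=s_a$ and $\sigma_{ab}=0$ for $a\neq b$. Here $\eta$ is the average of the two largest $s_a$, and this is the quantity that $\hat\sigma_L$ bounds.

4.2. *Data.* For the Lyme disease and KIR data, Buzbas and Joyce (2009) report exact equal-tailed 95% intervals of $(-8,105)$ and $(-10,159)$. Treat the mutation parameters as known, as those intervals do. By Corollary 1, $-8$ and $-10$ are 97.5% lower limits for $\eta$ under every fitness matrix. Both are negative, so these limits do not establish heterosis at either locus. The upper endpoints depend on the symmetry assumption.

A small sample can nevertheless be informative. Suppose that 12 genes show three alleles, four times each. The weights in (5), with $k=3$, $r=12$ and $m=1$, sum to $1.8904$. Hence $p=(1/64)/1.8904\approx0.008$. In the stationary infinite-alleles model, (6) makes this evidence at the 1% level of heterosis among those three alleles, whatever the mutation rate.

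**5. Discussion.** A single vector of $k$ frequencies cannot determine a fitness matrix. It can still support a lower bound on a biologically meaningful feature of that matrix, and the calculation required is the one already used for the symmetric model.

Heterosis in the sense of (3) is measured from the midpoint of the homozygotes. It includes dominance of the fitter allele as well as overdominance. Theorem 1 cannot be narrowed to overdominance alone. For two alleles, $\mathbf x'\boldsymbol\Sigma\mathbf x$ equals $\eta H(\mathbf x)$ plus an affine function. With equal mutation rates and selection matrix $\varepsilon\boldsymbol\Sigma$, symmetry gives

$$\frac{d}{d\varepsilon}E_{\rm Sel}H\Big|_{\varepsilon=0}=-\eta\operatorname{Var}_{\rm Neut}(H).$$

A weakly deleterious recessive allele thus lowers expected homozygosity below its neutral value.

All the results assume stationarity and parent independent mutation. They do not protect against changes in population size, population structure or selection at linked sites. The mutation-free limit (7) uses only one class of alleles from the pilot. We have not proved an analogue of Theorem 2(a) for a positive bound on $\eta(A)$, which would use all the counts of a single sample.

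## APPENDIX A: PROOF OF THEOREM 1

We use two standard facts.

- For finite vectors, $\mathbf x\prec\mathbf y$ if and only if $\mathbf x$ is obtained from $\mathbf y$ by a permutation and finitely many transfers, each of which brings two entries closer and preserves their sum. For integer vectors, integer transfers suffice [Marshall, Olkin and Arnold (2011)].
- For a closed partial order on a Polish space, stochastic order is equivalent to the existence of an ordered coupling, and is preserved by weak limits [Kamae, Krengel and O'Brien (1977)]. We apply this to ranked vectors with the $\ell^1$ metric.

Call a law *associated* if any two bounded measurable Schur-convex functions have nonnegative covariance under it. For an associated law $P$,

$$
(10)\qquad \frac{dQ}{dP}\text{ Schur-convex}\ \Rightarrow\ P\preceq Q,\qquad \frac{dQ}{dP}\text{ Schur-concave}\ \Rightarrow\ Q\preceq P.
$$

Indeed $E_Qf-E_Pf=\operatorname{Cov}_P(f,dQ/dP)$, and an unbounded density can be truncated.

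We establish association through the identity

$$
(11)\qquad \operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g|Z)+\operatorname{Cov}\big(E(f|Z),E(g|Z)\big),
$$

where $Z$ is a real random variable. The first term is nonnegative if the conditional laws are associated. The second is nonnegative, by Chebyshev's inequality, if those laws are monotone in $Z$ for $\preceq$. Finite-dimensional densities are taken on the open simplex.

LEMMA 1. *The law $O_k(\beta,\sigma)$ is associated for all $\beta>0$ and all real $\sigma$.*

PROOF. First let $\sigma\ge0$. We show by induction on $k$ that $O_k(\beta,\sigma)$ conditioned on $\max_ix_i\le c$ is associated, for all $\sigma\ge0$ and $c>1/k$. For $k=1$ the law is a point mass.

Condition further on the largest coordinate being $u$, where $1/k<u<\min(c,1)$. Up to order, the vector is then $\mathbf X_u=(u,(1-u)\mathbf U_u)$, where $\mathbf U_u$ has law $O_{k-1}(\beta,\sigma(1-u)^2)$ conditioned on $\max_iy_i\le u/(1-u)$. That law is associated by induction. Since a Schur-convex function of $\mathbf X_u$ is Schur-convex in $\mathbf U_u$, the law of $\mathbf X_u$ is associated too.

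For $u<v$, the density of $\mathbf U_u$ with respect to $\mathbf U_v$ is proportional to

$$\exp\big\{-\sigma[(1-u)^2-(1-v)^2]H(\mathbf y)\big\}\,1\{\max_iy_i\le u/(1-u)\}.$$

This is Schur-concave. By (10) we can couple the vectors so that $\mathbf U_u\prec\mathbf U_v$. With $S_0=0$,

$$1-S_j(\mathbf X_u)=(1-u)\{1-S_{j-1}(\mathbf U_u)\}\ge(1-v)\{1-S_{j-1}(\mathbf U_v)\}=1-S_j(\mathbf X_v).$$

Thus $\mathbf X_u\prec\mathbf X_v$, and (11) completes the induction.

For $\sigma<0$, run the induction over the laws conditioned on $\min_ix_i\ge c$, with $0\le c<1/k$. Condition on the smallest coordinate being $u$, and again write $\mathbf X_u=(u,(1-u)\mathbf U_u)$. Now $\mathbf U_u$ has law $O_{k-1}(\beta,\sigma(1-u)^2)$ conditioned on $\min_iy_i\ge u/(1-u)$. For $u<v$, the density of $\mathbf U_v$ with respect to $\mathbf U_u$ is proportional to

$$\exp\big\{\sigma[(1-u)^2-(1-v)^2]H(\mathbf y)\big\}\,1\{\min_iy_i\ge v/(1-v)\},$$

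which is Schur-concave. So we can arrange $\mathbf U_v\prec\mathbf U_u$. Since $S_j(\mathbf X_u)=(1-u)S_j(\mathbf U_u)$ for $j<k$, this gives $\mathbf X_v\prec\mathbf X_u$. Again (11) applies. $\square$

LEMMA 2. *Suppose that $\eta\le\sigma$ and all $\theta_a\le\beta$. The average $\bar g$ of*

$$g(\mathbf x)=e^{-\mathbf x'\boldsymbol\Sigma\mathbf x+\sigma H(\mathbf x)}\prod_ax_a^{\theta_a-\beta}$$

*over all permutations of the coordinates of $\mathbf x$ is Schur-convex.*

PROOF. The second derivative of $\log g$ in the direction $\mathbf e_a-\mathbf e_b$ is

$$4(\sigma-\eta_{ab})+\frac{\beta-\theta_a}{x_a^2}+\frac{\beta-\theta_b}{x_b^2}\ge0.$$

So $g$ is convex along every line in such a direction, and hence so is $\bar g$. On that line $\bar g$ is also symmetric about the point where $x_a=x_b$. It therefore cannot increase when $x_a$ and $x_b$ are brought closer. $\square$

The next lemma is known [Rinott (1973); Marshall, Olkin and Arnold (2011), Chapter 11]. We include its short proof.

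LEMMA 3. *If $f$ is bounded and Schur-convex, its multinomial expectation is Schur-convex in the cell probabilities, and its Dirichlet expectation is Schur-convex in the Dirichlet parameters.*

PROOF. Vary two parameters with their sum fixed. In both families this leaves unchanged the joint law of the other coordinates and the total of the pair. Condition on these.

For the multinomial, let $y$ be the absolute difference of the two counts and let $\lambda=\frac12|\log(x_1/x_2)|$. For a Dirichlet vector $\mathbf D$ with parameters $\mathbf n$, let $y=\frac12|\log(D_1/D_2)|$ and $\lambda=|n_1-n_2|$. In each case $f$ is nondecreasing in $y$, and $y$ has density proportional to $\cosh(\lambda y)$ with respect to a measure free of $\lambda$.

Since $\partial_\lambda\partial_y\log\cosh(\lambda y)\ge0$ for $\lambda,y\ge0$, this family has monotone likelihood ratio. The expectation of $f$ is therefore nondecreasing in $\lambda$. Zero cell probabilities follow by continuity. $\square$

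PROOF OF PART A. The density of $\mathbf X$ with respect to the law of $\mathbf Y$ is proportional to $g$. A Schur-convex $f$ is symmetric and $\mathbf Y$ is exchangeable, so

$$Ef(\mathbf X)=\frac{E[f(\mathbf Y)\bar g(\mathbf Y)]}{E\bar g(\mathbf Y)}\ge Ef(\mathbf Y)$$

by Lemmas 1 and 2 and (10). $\square$

PROOF OF PART B. Let $\xi_1,\xi_2,\ldots$ be independent with law $\vartheta/\theta$. The Dirichlet process can be written as $\sum_iP_i\delta_{\xi_i}$, with $\mathbf P\sim PD(\theta)$ independent of the $\xi_i$ [Ferguson (1973), Kingman (1975)]. After reweighting by (2), the density of $\mathbf P$ with respect to $PD(\theta)$ is proportional to

$$G(\mathbf x)=E\exp\Big(-\sum_{i,j}\sigma_{\xi_i\xi_j}x_ix_j\Big).$$

The function $G$ is symmetric, bounded, bounded away from zero and continuous in $\ell^1$. The vector $\mathbf X$ is obtained from $\mathbf P$ by merging entries of equal type, so $\mathbf P\prec\mathbf X$.

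Let $\mathbf P_k$ have the $k$-dimensional Dirichlet law with parameters $\theta/k$, reweighted by $G$. This law is a mixture, over $\xi_1,\ldots,\xi_k$, of $k$-allele models with matrices $(\sigma_{\xi_i\xi_j})$. Each has heterosis at most $\max(\eta,0)\le\sigma$, because a pair with $\xi_i=\xi_j$ has heterosis zero. Part (a) gives

$$
(12)\qquad O_k(\theta_0/k,\sigma)\preceq\mathbf P_k.
$$

The ranked Dirichlet law with parameters $\theta/k$ converges weakly to $PD(\theta)$ [Kingman (1975)]. For probability vectors, coordinatewise and $\ell^1$ convergence agree. Since the weights $e^{-\sigma H}$ and $G$ are bounded and continuous, the two sides of (12), ranked, converge in law to $\mathbf Y$ and $\mathbf P$. Hence $\mathbf Y\preceq\mathbf P\preceq\mathbf X$. $\square$

PROOF OF PART C. In case (a), apply Lemma 3. In case (b), Lemma 3 orders the samples from the two sides of (12). The law of the ranked sample counts is an $\ell^1$-continuous function of the frequencies, so the order passes to samples from $\mathbf Y$ and $\mathbf P$. Merging equal types merges counts, which can only increase each $S_j$. $\square$

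## APPENDIX B: PROOFS OF COROLLARIES 1 AND 2

PROOF OF COROLLARY 1. For part (a), the indicator of $\{p(\sigma)\le t\}$ is Schur-concave, and its mean under the comparison law is at most $t$. By Theorem 1 its true mean is no larger. Finally, $\hat\sigma_L>\eta$ implies $p(\eta)\le\alpha$. The argument for model (2) is identical.

For part (b), the event $\{\tilde\sigma>\sigma'\}$ is a level $\alpha$ test of $O_k(\beta,\sigma')$. The likelihood ratio of $O_k(\beta,\sigma)$ to this law is decreasing in $H$, which has a continuous distribution. By the Neyman–Pearson lemma, $\{p(\sigma')\le\alpha\}$ is a most powerful level $\alpha$ test. This event implies $\hat\sigma_L\ge\sigma'$, because $p$ is nondecreasing.

For part (c), fix $\boldsymbol\Sigma$ and $t>0$. Obtain $\mathbf Z$ by adding independent normal noise of variance $1/(2t)$ to each coordinate of $\mathbf X$. Given $\mathbf Z=\mathbf z$, the density of $\mathbf X$ is multiplied by a constant times $e^{-t|\mathbf x-\mathbf z|^2}$. The result is model (1) with entries

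$$\sigma_{ab}+t1\{a=b\}-t(z_a+z_b),$$

whose heterosis is $\eta+t$. Hence $P\{U\ge\eta+t\mid\mathbf Z\}\ge1-\alpha$. Average over $\mathbf Z$ and let $t\to\infty$. $\square$

PROOF OF COROLLARY 2. Condition on the frequencies and samples at the other loci. Then $\mathbf X^l$ follows (1), with a matrix that is a weighted average of the matrices of the possible genetic backgrounds. Each $\eta_{ab}$ is linear in the matrix, so the conditional model has heterosis at most $\eta_l$. Corollary 1(a) gives the first claim.

The rest is the usual leave-one-out argument. Let $R_l\ge1$ be the number of rejections when $p_l$ is replaced by zero. Hypothesis $l$ is rejected exactly when $p_l\le\alpha R_l/L$, and the total number of rejections is then $R_l$. Since $R_l$ depends only on the other loci, each true hypothesis contributes

$$E\big[R_l^{-1}1\{p_l\le\alpha R_l/L\}\big]\le\alpha/L$$

to the false discovery rate. $\square$

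## APPENDIX C: PROOF OF THEOREM 2

The next proof stratifies by the number of entries at the lower boundary, as Kerner and Némethi (2014) do for the uniform law.

LEMMA 4. *The law $\mathcal E(k,r,m)$ is associated for all $k,m\ge1$ and $r\ge km$.*

PROOF. We use induction on $k$ and, for fixed $k$, on $r-km$, treating all $m$ together. If $k=1$ or $r=km$, the law is a point mass. Assume otherwise.

*Step 1: increasing the total.* Let $d<k$ and $t\ge dq$. Draw a vector from $\mathcal E(d,t,q)$, and add one to a coordinate chosen with probability proportional to its size. This decreases no $S_i$. The outcome $\mathbf n$ has probability proportional to

$$\frac{\sum_in_i1\{n_i>q\}}{n_1\cdots n_d}=\frac{t+1-q\,\#\{i:n_i=q\}}{n_1\cdots n_d}.$$

On integer vectors with entries at least $q$, the count $\#\{i:n_i=q\}=\sum_i(q+1-n_i)_+$ is Schur-convex. By induction and (10), the outcome is $\preceq\mathcal E(d,t+1,q)$. Iterating, for $t\le t'$ we can couple $\mathcal E(d,t,q)$ and $\mathcal E(d,t',q)$ so that every $S_i$ is at least as large for the second vector.

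*Step 2: stratification.* Under $\mathcal E(k,r,m)$, let $Z$ be the number of entries equal to $m$. Its possible values form an interval of integers ending at $k-1$. Given $Z=z$, the other entries have law $\mathcal E(k-z,r-zm,m+1)$, which is associated by induction. By (11), it remains to show that the conditional laws increase with $z$.

Let $z$ and $z+1$ be possible values, and put $j=k-z\ge2$ and $s=r-zm$. After deleting $z$ common entries equal to $m$, we must show that

$$
(13)\qquad \mathbf u\preceq(m,\mathbf v),\qquad\text{where }\mathbf u\sim\mathcal E(j,s,m+1),\quad\mathbf v\sim\mathcal E(j-1,s-m,m+1).
$$

*Step 3: proof of (13).* Remove a smallest entry of $\mathbf u$, breaking ties uniformly. Condition on its value $c\ge m+1$. The remaining vector $\mathbf u^-$ has density proportional to

$$\frac{1\{\min_in_i\ge c\}}{1+\#\{i:n_i=c\}}$$

with respect to $\mathcal E(j-1,s-c,m+1)$. This density is Schur-concave, so $\mathbf u^-\preceq\mathcal E(j-1,s-c,m+1)$ by induction and (10).

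Since $s-c<s-m$, Step 1 now gives a coupling with $S_i(\mathbf u^-)\le S_i(\mathbf v)$ for all $i\le j-1$. For these $i$ we have $S_i(\mathbf u^-)=S_i(\mathbf u)$ and $S_i(\mathbf v)=S_i((m,\mathbf v))$. Both $\mathbf u$ and $(m,\mathbf v)$ have total $s$, so (13) follows. $\square$

PROOF OF THEOREM 2. Begin under neutrality, and list the distinct sampled alleles in uniformly random order. The probability of $j$ alleles with types in $da_1,\ldots,da_j$ and counts $n_1,\ldots,n_j$ is

$$
(14)\qquad \frac{n!}{j!\,\theta(\theta+1)\cdots(\theta+n-1)}\prod_{i=1}^j\frac{\vartheta(da_i)}{n_i}.
$$

Given the sample, $\mu$ is a Dirichlet process with parameter $\vartheta+\sum_in_i\delta_{a_i}$ [Ewens (1972), Ferguson (1973)].

For either definition of $A$, label its elements $a_1,\ldots,a_K$, let $\mathbf n$ be their counts, and write

$$\mu=W\sum_{i=1}^KD_i\delta_{a_i}+\mu_{\rm out},$$

where $\mu_{\rm out}$ is the restriction of $\mu$ to the complement of $A$. Recall that $\vartheta(A)=0$. By the aggregation property of the Dirichlet process, given the sample, $\mathbf D$ is Dirichlet with parameters $\mathbf n$ and is independent of $\mu_{\rm out}$. Moreover, the law of $\mu_{\rm out}$ depends on $\mathbf n$ only through its total $r$.

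Let $\mathcal G$ be generated by the labeled set $A$, the sampled types and counts outside $A$, and $\mu_{\rm out}$. It determines $r$ and $W$. Under neutrality and given $\mathcal G$, (14) shows that $\mathbf n\sim\mathcal E(K,r,m)$ in case (a), while $\mathbf n=(m,\ldots,m)$ in case (b). In both cases $\mathbf D$ given $\mathbf n$ is Dirichlet with parameters $\mathbf n$.

Selection multiplies the joint law of population and sample by (2). Up to a $\mathcal G$-measurable factor, this weight equals $e^{-\mathbf D'\tilde{\boldsymbol\Sigma}\mathbf D}$, where

$$\tilde\sigma_{ij}=W^2\sigma_{a_ia_j}+W(z_i+z_j),\qquad z_i=\int\sigma_{a_ib}\,\mu_{\rm out}(db).$$

The additive terms cancel in (3), so $\tilde{\boldsymbol\Sigma}$ has heterosis $W^2\eta(A)$. Under symmetric overdominance, $z_i=0$ and $\tilde{\boldsymbol\Sigma}=\sigma W^2\mathbf I_K$.

*Part (a).* Let $C(\mathbf d)$ be the average of $e^{-\mathbf d'\tilde{\boldsymbol\Sigma}\mathbf d}$ over permutations of $\mathbf d$. Let $\hat C(\mathbf n)$ be its expectation under the Dirichlet law with parameters $\mathbf n$. By exchangeability, every symmetric $f$ satisfies

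$$E_{\rm Sel}[f(\mathbf n)\mid\mathcal G]=\frac{E_{\mathcal E(K,r,m)}[f\hat C]}{E_{\mathcal E(K,r,m)}[\hat C]}.$$

If $\eta(A)\le0$, then $C$ is Schur-convex by Lemma 2, and $\hat C$ is Schur-convex by Lemma 3. Lemma 4 and (10) give the asserted order conditionally on $\mathcal G$. Averaging gives it conditionally on $A$ and $r$. Under symmetric overdominance, $C=e^{-\sigma W^2H}$ is Schur-concave, and the same argument gives the reverse order.

*Part (b).* Given $\mathcal G$, the vector $\mathbf D$ follows (1) with $K$ alleles, all mutation parameters equal to $m$, and heterosis $W^2\eta(A)$. Apply Theorem 1(a) and average. In the symmetric case the conditional law is exactly $O_K(m,\sigma W^2)$.

Finally, given $\mathcal G$, the number of genes of a second sample that fall in $A$ is independent of $\mathbf D$. Given that number and $\mathbf D$, their counts are multinomial. Thus (7) follows from Corollary 1(a), applied conditionally. $\square$

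## APPENDIX D: PROOF OF THEOREM 3

Fix a locus and drop the index $l$. We construct Dirichlet vectors $\mathbf U$ and $\mathbf Y$, with parameters $\boldsymbol\theta/\rho$ and $\boldsymbol\theta$ respectively, such that

$$
(15)\qquad E(Y_aY_b\mid\mathbf U)=(1-F)U_aU_b+FU_a1\{a=b\}.
$$

The construction uses the subordination of Pitman and Yor (1997). It is a finite-dimensional form of the coagulation identity of Pitman (1999).

Let $\tau$ be the driftless subordinator with

$$Ee^{-\lambda\tau(t)}=\exp\{-t[(1+\lambda)^\rho-1]\},$$

which exists because $0<\rho<1$. Let $G_a$ be standard gamma variables with shapes $\theta_a/\rho$, independent of each other and of $\tau$. Let $Z_a$ be the increments of $\tau$ over consecutive intervals of lengths $G_a$. The $Z_a$ are independent, and

$$Ee^{-\lambda Z_a}=\big[(1+\lambda)^\rho\big]^{-\theta_a/\rho}=(1+\lambda)^{-\theta_a}.$$

So $U_a=G_a/\sum_bG_b$ and $Y_a=Z_a/\sum_bZ_b$ have the required laws.

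Let $J_1,J_2,\ldots$ be the ranked jumps of $\tau$ on $[0,\sum_bG_b]$, normalized to sum to one. They are independent of $\mathbf U$, because $\sum_bG_b$ is. The jump locations are independent and uniform on that interval. Given $\mathbf U$ and the $J_i$, each jump is therefore assigned to allele $a$ with probability $U_a$, independently of the others. This proves (15) with the constant $c=E\sum_iJ_i^2$ in place of $F$.

To identify $c$, take expectations for $a\ne b$:

$$\frac{\theta_a\theta_b}{\theta(\theta+1)}=(1-c)\frac{\theta_a\theta_b}{\theta(\theta+\rho)}.$$

Thus $c=(1-\rho)/(1+\theta)=F$, as required.

Now carry out the construction independently at all loci. By (8) and (15), $E[V(\mathbf Y)\mid\mathbf U]=V_F(\mathbf U)$. Jensen's inequality gives

$$E_{\rm Sel}\big[\psi e^{-\Delta_F}\big]=\frac{E_{\rm Neut}[\psi e^{V_F}]}{E_{\rm Neut}[e^V]}=\frac{Ee^{V_F(\mathbf U)}}{Ee^{V(\mathbf Y)}}\le1.$$

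Markov's inequality gives the confidence statement.

For the last claim, take one locus with $\boldsymbol\Sigma=\sigma\mathbf I_k$, and replace $\Delta_F$ by $\Delta_{F'}$. The expectation becomes $Ee^{V_{F'}(\mathbf U)}/Ee^{V(\mathbf Y)}$. It equals one at $\sigma=0$, and its derivative there is $(F-F')E[1-H(\mathbf U)]>0$. It therefore exceeds one for small $\sigma>0$. $\square$
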